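# A Sard Theorem for Control-Affine Problems with Irregular $L^1$ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-affine problems on $\mathbb R^n$ with $C^\infty$ data, non-exploding trajectories, unconstrained controls, a strongly convex cost of quadratic growth and a smooth endpoint constraint. Suppose that the drift is affine modulo the control directions, and add to the dynamics a perturbation satisfying an explicit irregularity condition that does not involve the data. We prove that, for all feasible initial points outside a set of Hausdorff dimension at most $n-1$, the solution is unique and nonsingular, the value function is $C^\infty$ on a neighbourhood in $\mathbb R^n\times L^1$, and its derivative is minus the multiplier. Irregular perturbations are typical, and they can be absolutely continuous and arbitrarily small. Thus the conclusion of the minimizing Sard conjecture holds for these systems after such a perturbation. Arbitrary drifts are covered if the perturbation also has a term linear in the state, or under a rank condition and a stronger irregularity condition.

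**Keywords:** Value function, sensitivity analysis, $L^1$ perturbations, $G$-subdifferential, abnormal multipliers, Goh condition, minimizing Sard conjecture.

## 1 Introduction

The derivative of a value function ought to be a Lagrange multiplier. Nonsmooth analysis turns this principle into a subdifferential inclusion. One may also ask whether it is literally true for almost every perturbation.

In finite dimensions the answer comes from Sard's theorem. Let $f$ and $g$ be smooth and put
$$V(z):=\inf\{f(x):g(x)=z\}.$$
Almost every $z$ is a regular value of $g$, and for such $z$ there are no abnormal multipliers. A second application of the theorem makes the Lagrange system nondegenerate (cf. Spingarn and Rockafellar [26]). Under a compactness assumption, $V$ is then smooth near almost every feasible $z$.

For control problems, Clarke [10] studied $L^2$ perturbations of the differential equation. Borwein and Zhu [7] passed to the perturbation space $\mathbb R^n\times L^1$ and proved
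$$-\partial_GV(0)\subset\{(p(0),p(\cdot)):p\text{ is a multiplier of a solution}\}.$$
Their right endpoint is free, so $V$ is Lipschitz and abnormal multipliers do not occur.

With an endpoint constraint, however, $V$ may be discontinuous and a solution may have only abnormal multipliers. Sard's theorem does not show that this is rare, because it fails on infinite dimensional spaces [16]. It fails even for the endpoint maps of smooth bracket generating systems $\dot x=B(x)u$, as recently shown by Lerario, Rizzi and Tiberio [20] and by Wang and Zelenko [28]. For these systems and the cost $\int|u|^2$, the assertion that singular *minimizers* join a given point only to a null set is the minimizing Sard conjecture ([25]; see [19, Section 1.3] for an account).

The general results in this direction give smoothness of $V$ on an open dense set, with no bound on the measure of its complement. They are due to Rifford and Trélat [25] and Agrachev [1], and to Barilari and Boarotto [5] for systems with drift. Measure zero has been obtained by restricting the vector fields: to generic ones [8], to Carnot groups of step at most three [18], or to structures of Goh rank at most one [24]. See also [17] for metabelian groups of rank two.

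We keep the vector fields and the cost fixed and use the perturbation of [7] instead. Consider
$$\dot x=A(t)x+B(t,x)u+w(t),\qquad x(0)=\xi,\qquad h(x(1))=0,$$
under hypotheses (H1)–(H3) of Section 3. Call $w$ irregular if, roughly, it satisfies no affine relation with absolutely continuous coefficients. Our main result, Theorem 4.2, states that for irregular $w$ the classical conclusions hold at all feasible $\xi$ outside a set of dimension at most $n-1$. It differs from the results above in three ways:

a) there is no genericity, analyticity, rank or bracket assumption on $B$;

b) the bound on the exceptional set is the best possible;

c) one perturbation $w$ serves for all systems, costs and targets at once.

The proof has three steps. First, a failure of Lipschitz continuity of $V$ produces an abnormal multiplier satisfying Goh's condition [14]. This mechanism is due to Agrachev and Sarychev [3] and Agrachev and Lee [2]. Second, Goh's condition removes the control from the time derivative of $B^\top p$, and irregularity then forces $p$ to annihilate all first derivatives of $B$ in $x$. Third, this makes a translate of $\xi$ a critical value of a single *finite dimensional* map, which does not depend on $w$ or on the control. That map parametrizes secant spaces, and its derivative is computed as in Terracini's lemma [27]. The second and third steps are the new ones.

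Our irregularity condition is a variant of the observability condition of Kuksin, Nersesyan and Shirikyan [15]. Regularization of differential equations by typical deterministic paths is studied by Galeati and Gubinelli [12]. Closest in spirit is the work of Gassiat and Suciu [13]. Following Malliavin [22], they show that white noise added to the control of a bracket generating system removes all singular controls. That argument depends on the noise being too rough for a control to cancel. Our perturbations may be continuous and monotone. Controls can then cancel them in the directions of $B$, and strictly abnormal minimizers survive (Example 6.2).

Section 2 collects definitions and tools. Section 3 states sensitivity results valid for every $L^1$ perturbation, and Section 4 applies them to irregular ones. The longer proofs are in Section 5. The appendix contains examples marking the limits of the results.

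## 2 Preliminaries

Function spaces are over $[0,1]$, smooth means $C^\infty$, and $\dim$ is Hausdorff dimension. For time dependent vector fields $F$ and $G$, we write $F'$ for the Jacobian in $x$ and $[F,G]:=G'F-F'G$. A universally measurable subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates [9].

**Definition 2.1** For $w:[0,1]\to\mathbb R^N$ consider the relation
$$\alpha_0(t)+\langle\alpha(t),w(t)\rangle=0\quad\text{for a.e. }t\in[0,1].\tag{1}$$
Let $q\in\{1,2\}$. A function $w\in L^q$ is *$q$-irregular* if (1) with $\alpha_0,\alpha\in W^{1,q}$ implies $\alpha\equiv0$. It is *irregular* if it is $1$-irregular or $2$-irregular. A function $w\in L^1$ is *wild* if (1) with $\alpha_0\in L^2$ and $\alpha$ continuous implies $\alpha\equiv0$.

Each property is preserved by multiplication by a nonzero scalar.

**Proposition 2.1**

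*i) There is a continuous $1$-irregular function whose components are increasing and singular. There is a wild function lying in every $L^r$, $r<2$, and its primitive is $2$-irregular. Almost every Brownian path is $1$-irregular.*

*ii) If $\zeta$ is $q$-irregular and $w\in L^q$, then $w+s\zeta$ is $q$-irregular for all but countably many $s\in\mathbb R$. The same holds for wildness, with $w\in L^1$.*

*iii) In each of the spaces $L^r$ $(1\le r<\infty)$, $C$ and $W^{1,r}$ $(1\le r<2)$, all functions outside a meager Haar null set are irregular. In $L^r$ $(1\le r<2)$, all functions outside such a set are wild.*

**Proof.** See Section 5. ∎

We use two known theorems.

**Theorem 2.1** [11, 3.4.3] *The set of critical values of a smooth map from a second countable finite dimensional manifold to $\mathbb R^n$ has Hausdorff dimension at most $n-1$.*

If $V$ is Lipschitz near $z$, a functional $z^*$ is a *Dini subderivative* of $V$ at $z$ if $\liminf_{s\downarrow0}s^{-1}(V(z+se)-V(z))\ge\langle z^*,e\rangle$ for all $e$. We need only the following property of Ioffe's $G$-subdifferential.

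**Theorem 2.2** ([6]; see [7, Theorem 2.1]) *Let $V$ be Lipschitz near a point $z$ of a separable Banach space. Every element of $\partial_GV(z)$ is the weak-star limit of a bounded sequence of Dini subderivatives of $V$ at points $z_j\to z$.*

We also need two standard facts about the equation
$$\dot\gamma=F_0(t,\gamma)+\sum_l\omega_l(t)F_l(t,\gamma),\tag{2}$$
where the $F_l$ are smooth and $\omega\in L^1$.

**Lemma 2.1** *i) The set of data $(\gamma(0),\omega)$ for which the solution exists on $[0,1]$ is open, and the solution is a smooth map from this set into $C$. The same holds for data $(\gamma(1),\omega)$.*

*ii) Let $\omega^j\to\omega$ weakly in $L^1$, and let $\gamma_j$ be corresponding uniformly bounded solutions. Then a subsequence converges uniformly to a solution for $\omega$. This remains true if terms tending to $0$ in $L^1$ norm are added to the right side.*

Part i) follows by applying the implicit function theorem in $C$ to the integral equation, whose linearization is a Volterra equation. Part ii) follows from the Dunford–Pettis and Arzelà–Ascoli theorems.

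## 3 Sensitivity Results for Arbitrary Perturbations

Let $Z:=\mathbb R^n\times L^1([0,1],\mathbb R^N)$. For $z=(\xi,w)\in Z$ consider
$$
\begin{aligned}
P(z)\qquad\text{minimize}\quad&J(z,u):=\int_0^1f(t,x(t),u(t))\,dt\\
\text{subject to}\quad&\dot x=g(t,x,u,w):=a(t,x)+B(t,x)u+Y(t,x)w,\\
&x(0)=\xi,\quad h(x(1))=0,\quad u\in L^2([0,1],\mathbb R^m).
\end{aligned}
$$
The columns of $B$ and $Y$ are denoted by $B_i$ and $Y_l$. The perturbation is *additive* if $N=n$ and $Y=I$. The following hypotheses are in force throughout.

**(H1)** The functions $a,B,Y,f$ (defined for all $t\in\mathbb R$) and $h:\mathbb R^n\to\mathbb R^d$, $d\ge1$, are smooth, and $h'$ is onto at each point of the target $T:=h^{-1}(0)$.

**(H2)** For every $(z,u)\in Z\times L^2$ the solution $x$ of the initial value problem exists on $[0,1]$, and $\|x\|_\infty$ is bounded on bounded sets of $(z,u)$.

**(H3)** For $t\in[0,1]$ we have $f\ge c_0|u|^2-c_1$, where $c_0>0$. For each $R$ there is a $\kappa>0$ such that, for $t\in[0,1]$ and $|x|\le R$,
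$$\kappa^{-1}I\le f_{uu}\le\kappa I,\qquad|f_{xu}|\le\kappa(1+|u|),\qquad|f_{xx}|\le\kappa(1+|u|^2).$$

By Gronwall's inequality, (H2) holds if $a,B,Y$ grow at most linearly in $x$. It also holds for additive perturbations of strictly triangular systems, such as Carnot groups in exponential coordinates.

Let $V(z)$ be the optimal value of $P(z)$ and $\Sigma_z$ its solution set. We call $z$ *feasible* if $V(z)<\infty$.

**Definition 3.1** Let $(x,u)$ satisfy the constraints of $P(z)$. Consider absolutely continuous functions $p$ such that, along $(x,u)$,
$$-\dot p=g_x^\top p-\nu f_x,\qquad B^\top p=\nu f_u,\qquad p(1)\perp\ker h'(x(1)).\tag{3}$$
If $\nu=1$, we call $p$ a *multiplier* and write $p\in M(x,u)$. If $\nu=0$ and $p\not\equiv0$, we call $p$ an *abnormal multiplier* and the pair $(x,u)$ *singular*. An abnormal multiplier is a *Goh multiplier* if also
$$\langle p(t),[B_i,B_j](t,x(t))\rangle=0\quad\text{for all }t,i,j.\tag{4}$$
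We denote by $\Gamma(w)$ the set of $\xi$ for which some pair satisfying the constraints of $P(\xi,w)$ has a Goh multiplier.

An abnormal multiplier solves a homogeneous linear equation, so it vanishes nowhere.

**Definition 3.2** A point $z\in Z$ is *stable* if it has a neighbourhood on which the following hold:

i) $V$ is finite and $C^\infty$ in the Fréchet sense;

ii) $P(z')$ has exactly one solution $(x,u)$, which is nonsingular and has exactly one multiplier $p$;

iii) $z'\mapsto(x,u,p)$ is a smooth map into $C$, and $-\nabla V(z')=(p(0),Y^\top p)$.

Here $Y$ is evaluated along $x$. The stable points form an open set.

**Theorem 3.1** *Let $z=(\xi,w)$ be feasible and $\xi\notin\Gamma(w)$. Then $V$ is finite and Lipschitz near $z$, and*
$$-\partial_GV(z)\subset\{(p(0),Y^\top p):(x,u)\in\Sigma_z,\ p\in M(x,u)\}.$$

**Theorem 3.2** *For every $w\in L^1$ there is a set $\Delta(w)\subset\mathbb R^n$ with $\dim\Delta(w)\le n-1$ such that every feasible $(\xi,w)$ with $\xi\notin\Gamma(w)\cup\Delta(w)$ is stable.*

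**Remark 3.1** For the sub-Riemannian distance as a function of the endpoint, these statements are known in substance [1, 2, 3, 25]. We need integrable time dependence and neighbourhoods in $Z$, so we give full proofs in Section 5. They obtain second order conditions by penalization, in the manner of Arutyunov [4].

## 4 Applications to Irregular Perturbations

By Theorem 3.2, it remains to bound the size of $\Gamma(w)$. In general this set can have interior points (Example 6.3).

### 4.1 Additive perturbations

We say that the drift is *affine modulo the control directions* if
$$a(t,x)=A(t)x+c(t)+B(t,x)b(t,x)\tag{A}$$
with $A,c,b$ smooth. This includes all driftless systems and all bilinear systems.

Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and put $\tilde B(t,x):=\Phi(t)^{-1}B(t,x)$. Define
$$\Psi:T\times(\mathbb R\times\mathbb R^n\times\mathbb R^m)^n\to\mathbb R^n,\qquad
\Psi\big(y,(t_j,x_j,v_j)_{j=1}^n\big):=\Phi(1)^{-1}y-\sum_{j=1}^n\tilde B(t_j,x_j)v_j.$$
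Let $K$ be the set of critical values of $\Psi$. It depends only on $A$, $B$ and $T$, and Theorem 2.1 gives $\dim K\le n-1$.

**Theorem 4.1** *Let the perturbation be additive and assume* (A). *For every irregular $w$,*
$$\Gamma(w)\subset K-\int_0^1\Phi(t)^{-1}\big(c(t)+w(t)\big)\,dt.$$

**Proof.** See Section 5. ∎

Combining this with Theorems 3.1 and 3.2 gives the main result.

**Theorem 4.2** *Assume* (H1)–(H3) *and* (A), *and let the perturbation be additive. Then, for every irregular $w$,*
$$\dim\{\xi\in\mathbb R^n:(\xi,w)\text{ is feasible and not stable}\}\le n-1.\tag{5}$$
*Moreover, the conclusions of Theorem 3.1 hold at every feasible $(\xi,w)$ with $\xi+\int_0^1\Phi^{-1}(c+w)\,dt\notin K$.*

**Corollary 4.1** *Let $B_1,\dots,B_m$ be smooth, time independent, bracket generating vector fields on $\mathbb R^n$ such that $\dot x=B(x)u+w$ satisfies* (H2). *Fix $y\in\mathbb R^n$ and an irregular $w$. Then every $\xi$ can be steered to $y$ in time $1$. For $\xi$ outside a closed set of dimension at most $n-1$, the control of least energy $\int|u|^2$ doing so is unique and nonsingular, and the least energy is a smooth function of $\xi$.*

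**Proof.** Only feasibility needs proof. Put $\xi_1:=\xi+\int_0^1w$. The usual proof of Chow's theorem gives a control at which the endpoint map of the unperturbed system from $\xi_1$ is a submersion. Following it by a path to $y$ and rescaling time, we get such a control ending at $y$. By the implicit function theorem, all points of $Z$ near $(\xi_1,0)$ are feasible.

For small $\varepsilon$ this applies to
$$\Big(\xi+\int_0^{1-\varepsilon}w,\ \ \varepsilon w(1-\varepsilon+\varepsilon\,\cdot)\Big).$$
Rescale a feasible control for this point to $[1-\varepsilon,1]$, and take $u=0$ before time $1-\varepsilon$. ∎

**Remark 4.1**

a) The bound $n-1$ in (5) cannot be lowered (Example 6.1).

b) No smooth function is irregular. In particular, we do not settle the minimizing Sard conjecture itself, which concerns $w=0$.

c) The results of [7] allow a compact control set and $C^1$ dynamics that are nonlinear in the control, with a free endpoint. They neither contain nor are contained in ours.

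### 4.2 Arbitrary drifts

Condition (A) can be removed by also perturbing the linear part of the drift.

**Theorem 4.3** *Let $N=n+n^2$. Write $w=(w^0,W)$, with $W$ an $n\times n$ matrix, and let $Y(t,x)w=w^0+Wx$. Then* (5) *holds for every irregular $w$.*

For additive perturbations, (A) can be replaced by a rank condition, provided that $w$ is wild. Let $\mathcal F$ be the smallest family of time dependent vector fields that contains the $B_i$ and is closed under
$$F\mapsto\partial F/\partial x_l,\qquad F\mapsto[B_j,F],\qquad F\mapsto\partial_tF+[a,F].$$

**Theorem 4.4** *Let the perturbation be additive. Suppose that $\{F(1,y):F\in\mathcal F\}$ spans $\mathbb R^n$ for every $y\in T$. If $w$ is wild, then there are no singular pairs, and* (5) *holds.*

**Proof of Theorems 4.3 and 4.4.** See Section 5. ∎

The rank condition follows from Hörmander's parabolic condition. Theorem 4.4 is an adaptation of the argument in [13, 22]. It is specific to perturbation spaces larger than $L^2$, since $L^2$ contains no wild function. We do not know whether (5) holds for all drifts and all irregular additive perturbations.

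**Corollary 4.2** *In the setting of Theorem 4.2 or 4.3, let $X$ be $L^r$ $(1\le r<\infty)$, $C$ or $W^{1,r}$ $(1\le r<2)$. In the setting of Theorem 4.4, let $X=L^r$ $(1\le r<2)$. Then the points of $\mathbb R^n\times X$ that are feasible and not stable form a meager Haar null set.*

**Proof.** By Lemma 5.1 below, $V$ is lower semicontinuous. Hence the set $S_j$ of unstable points with $V\le j$ is closed. Choose $\zeta\in X$ from Proposition 2.1 i), irregular or wild as required.

By Proposition 2.1 ii), (5) and Fubini's theorem, $S_j$ meets every plane $\mathbb R^n\times(w+\mathbb R\zeta)$, $w\in X$, in a Lebesgue null set. So $S_j$ has empty interior. Also, Lebesgue measure on $[0,1]^n\times[0,1]\zeta$ vanishes on every translate of $\bigcup_jS_j$. ∎

## 5 Proofs of Technical Assertions

### 5.1 Proof of Proposition 2.1

**i)** Let $\mu_l$ be the law of $\sum_j\varepsilon_j2^{-j}$, where the binary digits are independent with mean $\theta_l$. Take $\theta_1,\dots,\theta_N$ distinct in $(0,1/2)$. These measures are atomless and have support $[0,1]$. By the law of large numbers they are singular with respect to one another and to Lebesgue measure. Put $w_l(t):=\mu_l([0,t])$.

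Suppose that (1) holds with absolutely continuous coefficients. Differentiating it shows that the measure $\sum_l\alpha_l\mu_l$ is absolutely continuous. So each $\alpha_l\mu_l$ is zero, and $\alpha\equiv0$ by continuity.

Next, enumerate the subintervals of $[0,1]$ with rational endpoints as $I_1,I_2,\dots$. Choose pairwise disjoint compact nowhere dense sets $A_{l,j}\subset I_j$ with $0<|A_{l,j}|\le2^{-j}$, and put
$$\rho_l:=\sum_j|A_{l,j}|^{-1/2}\mathbf 1_{A_{l,j}}.$$
Then $\rho_l\in L^r$ for all $r<2$, but $\rho_l$ is square integrable on no interval. Let $\alpha$ be continuous with $\langle\alpha,\rho\rangle\in L^2$. By disjointness each $\alpha_l\rho_l$ is in $L^2$, so $\alpha\equiv0$. Thus $\rho$ is wild. If its primitive satisfies (1) with $W^{1,2}$ coefficients, then differentiation gives $\langle\alpha,\rho\rangle\in L^2$. So the primitive is $2$-irregular.

Finally, almost every Brownian path $w$ has quadratic covariation $tI$ along the dyadic partitions. Suppose that (1) holds for such a path with absolutely continuous coefficients. Taking increments gives
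$$\sum_k\langle\alpha(t_k),w(t_{k+1})-w(t_k)\rangle^2
=\sum_k\big(\alpha_0(t_{k+1})-\alpha_0(t_k)+\langle\alpha(t_{k+1})-\alpha(t_k),w(t_{k+1})\rangle\big)^2.$$
The left side tends to $\int|\alpha|^2$ and the right side tends to $0$.

**ii)** Suppose that the conclusion fails for uncountably many $s$. For each such $s$, the coefficient $\alpha$ in the corresponding relation is nowhere zero on some interval with rational endpoints. Hence there are distinct $s_0,\dots,s_N$, an interval $I$, and relations
$$\alpha_0^j+\langle\alpha^j,w+s_j\zeta\rangle=0,\qquad j=0,\dots,N,$$
with every $\alpha^j$ nowhere zero on $I$.

Let $r$ be the least integer such that $\alpha^0,\dots,\alpha^r$ are linearly dependent at every point of some open subinterval $I'$ of $I$. Then $1\le r\le N$. By minimality we may shrink $I'$ so that $\alpha^0,\dots,\alpha^{r-1}$ are independent on it. Write
$$\alpha^r=\sum_{j<r}\tau_j\alpha^j\quad\text{on }I'.$$
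By Cramer's rule, the $\tau_j$ locally have the same regularity as the $\alpha^j$. They have no common zero, since $\alpha^r\ne0$.

Subtract from the $r$th relation the same combination of the others. This eliminates $w$ and leaves, on $I'$,
$$\beta_0+\langle\beta,\zeta\rangle=0,\qquad\beta_0=\alpha_0^r-\sum_{j<r}\tau_j\alpha_0^j,\qquad\beta=\sum_{j<r}(s_r-s_j)\tau_j\alpha^j\ne0.$$
Multiplying by a smooth cutoff supported in $I'$ contradicts the hypothesis on $\zeta$.

**iii)** Let $X$ be the space in question. For irregularity use $q=2$ if $X=W^{1,r}$, and $q=1$ otherwise. The set of $w\in X$ without the required property is the projection of the Borel set
$$\{(w,\alpha_0,\alpha):\alpha\ne0\text{ and (1) holds}\}$$
in a Polish space. It is therefore universally measurable and has the Baire property.

By i) and ii), there is a $\zeta\in X$ such that this set meets every line parallel to $\zeta$ in a countable set. It is meager by the Kuratowski–Ulam theorem. Lebesgue measure on $[0,1]\zeta$ shows that it is Haar null. ∎

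### 5.2 Proofs of the results in Section 3

Integrating (H3) in $u$ gives $|f_u|\le\kappa'(1+|u|)$ and $|f|+|f_x|\le\kappa'(1+|u|^2)$ for bounded $x$.

**Lemma 5.1** *If $z_j\to z$ in $Z$ and $u_j\to u$ weakly in $L^2$, then the trajectories converge uniformly and $J(z,u)\le\liminf J(z_j,u_j)$. Consequently $V$ is lower semicontinuous, and $\Sigma_z\ne\emptyset$ for feasible $z$.*

**Proof.** Uniform convergence follows from (H2), Lemma 2.1 ii) and uniqueness of solutions. We have
$$|f(t,x_j,u_j)-f(t,x,u_j)|\le\kappa'(1+|u_j|^2)\|x_j-x\|_\infty,$$
and $v\mapsto\int f(t,x,v)\,dt$ is convex and continuous on $L^2$. This gives the inequality. The last assertions follow from $f\ge c_0|u|^2-c_1$ and weak compactness. ∎

We next record the first and second variations. By Lemma 2.1 i), $J$ is smooth on $Z\times C$. By (H3) and dominated convergence, it is $C^2$ on every finite dimensional affine subspace of $Z\times L^2$.

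Fix $(z,u)$. Let $p$ be any solution of $-\dot p=g_x^\top p-f_x$ along it, and hold $p$ fixed. Integration by parts shows that the derivative of $J-\langle p(1),x(1)\rangle$ in the direction $(\delta\xi,\delta w,v)$ is
$$-\langle p(0),\delta\xi\rangle-\int_0^1\langle Y^\top p,\delta w\rangle\,dt+\int_0^1\langle f_u-B^\top p,v\rangle\,dt.\tag{6}$$
For a variation of the control alone, let $y$ solve
$$\dot y=g_xy+Bv,\qquad y(0)=0.\tag{7}$$
The second derivative $y_2$ of the trajectory solves $\dot y_2=g_xy_2+g_{xx}(y,y)+2\sum_iv_iB_i'y$ with $y_2(0)=0$. Integrating $\frac d{dt}\langle p,y_2\rangle$ shows that the second derivative of $J-\langle p(1),x(1)\rangle$ in the direction $v$ is
$$\int_0^1\big(f_{xx}(y,y)+2f_{xu}(y,v)+f_{uu}(v,v)\big)dt+Q_p(v),\tag{8}$$
where
$$Q_p(v):=-\int_0^1\Big\langle p,\ g_{xx}(y,y)+2\sum_iv_iB_i'y\Big\rangle dt.$$

The next lemma is the classical derivation of Goh's condition [3, 14].

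**Lemma 5.2** *Let $p$ be an abnormal multiplier of $(x,u)$. If $Q_p$ is not negative definite on any $(n+1)$-dimensional subspace of $L^2$, then $p$ is a Goh multiplier.*

**Proof.** Put $\theta_{ij}(t):=\langle p,B_i'B_j\rangle$, evaluated along $x$. Condition (4) says that this continuous matrix is symmetric. Suppose that $\theta_{ij}(t_0)\ne\theta_{ji}(t_0)$ for some $i,j$ and some $t_0<1$.

Let $\varphi\in C^1([0,1],\mathbb R^m)$ vanish at both endpoints, and extend it by zero. Put $v_\varepsilon(t):=\varepsilon^{-1}\dot\varphi((t-t_0)/\varepsilon)$. These functions are bounded in $L^1$, and the fundamental matrix of (7) is continuous. Variation of constants therefore gives, uniformly on $[0,1]$,
$$y_\varepsilon(t)=B(t_0,x(t_0))\,\varphi((t-t_0)/\varepsilon)+o(1).$$
Since $g_{xx}$ is integrable along $(x,u)$, its contribution to $Q_p(v_\varepsilon)$ tends to zero. Hence
$$Q_p(v_\varepsilon)\to-2\sum_{k,l}\theta_{kl}(t_0)\int_0^1\dot\varphi_k\varphi_l\,ds.$$

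Let $\sigma$ be the sign of $\theta_{ij}(t_0)-\theta_{ji}(t_0)$. For $e\in\mathbb R^{n+1}$ take
$$\varphi_i=\sum_{r=1}^{n+1}e_r\sin2\pi rs,\qquad\varphi_j=\sigma\sum_{r=1}^{n+1}e_r(\cos2\pi rs-1),$$
with the other components zero. The limit is then
$$-2\pi|\theta_{ij}(t_0)-\theta_{ji}(t_0)|\sum_rre_r^2.$$
So the quadratic form $e\mapsto Q_p(v_\varepsilon)$ is negative definite for small $\varepsilon$, a contradiction. ∎

**Lemma 5.3** *Let $V$ be finite and Lipschitz near $z$, and let $z^*$ be a Dini subderivative at $z$. Then every $(x,u)\in\Sigma_z$ has a multiplier $p$ with $-z^*=(p(0),Y^\top p)$.*

**Proof.** The map $H(z,u):=h(x(1))$ is smooth, and its partial derivative in $\xi$ is onto by (H1). Let $(e,v)\in\ker H'(z,u)$. By the implicit function theorem there is a smooth curve $\eta(s)=o(s)$ in $\mathbb R^n$ with
$$H(z+se+(\eta(s),0),\,u+sv)=0.$$
Along this curve $J\ge V$, with equality at $s=0$. Since $V$ is Lipschitz, it follows that $J'(z,u)(e,v)\ge\langle z^*,e\rangle$. By linearity, equality holds on $\ker H'(z,u)$.

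Hence there is a $\mu\in\mathbb R^d$ such that, for all $(e,v)$,
$$J'(z,u)(e,v)-\langle\mu,H'(z,u)(e,v)\rangle=\langle z^*,e\rangle.$$
Now apply (6) with $p(1)=h'(x(1))^\top\mu$. ∎

By (H3), the equation $f_u(t,x,u)=B(t,x)^\top p$ has a unique solution $u=U(t,x,p)$, and $U$ is smooth. A trajectory together with a multiplier therefore solves
$$\dot x=g(t,x,U,w),\qquad-\dot p=g_x(t,x,U,w)^\top p-f_x(t,x,U),\qquad U=U(t,x,p).\tag{9}$$
This system has the form (2).

**Proof of Theorem 3.1.** For $k\in\mathbb N$ put
$$V_k(z'):=\min_{u\in L^2}\Big\{J(z',u)+\frac k2|h(x(1))|^2\Big\}\le V(z').$$
By Lemma 5.1 the minimum is attained and $V_k$ is lower semicontinuous. On each segment $V_k$ is an infimum of continuous functions, so it is continuous there.

To a minimizer $u$ attach the solution of
$$-\dot p=g_x^\top p-f_x,\qquad p(1)=-k\,h'(x(1))^\top h(x(1)).$$
By (6) we have $B^\top p=f_u$, so $(x,p)$ solves (9). When the solution of (7) satisfies $y(1)=0$, the second derivative of the penalized cost in the direction $v$ equals (8). Thus (8) is nonnegative on a subspace of codimension at most $n$.

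*Step 1.* We claim that there are $\delta>0$, $k_0$ and $R$ with the following property. If $\|z'-z\|<\delta$, $k\ge k_0$ and $V_k(z')\le V(z)+1$, then every minimizer satisfies $\|x\|_\infty+\|p\|_\infty\le R$.

For $\delta\le1$ these minimizers are bounded in $L^2$. Their trajectories are bounded by (H2), and Gronwall's inequality gives $\|p\|_\infty\le c_2(1+|p(1)|)$. So if the claim fails, there are $z_j\to z$, $k_j\to\infty$ and such minimizers $(x_j,u_j,p_j)$ with $r_j:=|p_j(1)|\to\infty$.

We may assume that $u_j\to u$ weakly, and then $x_j\to x$ uniformly. Since $k_j|h(x_j(1))|^2$ is bounded, $h(x(1))=0$.

Along the sequence, $f_x/r_j\to0$ in $L^1$ and $f_u/r_j\to0$ in $L^2$. By Lemma 2.1 ii) we may assume that $p_j/r_j\to p$ uniformly, where
$$-\dot p=g_x^\top p,\qquad B^\top p=0,\qquad|p(1)|=1.$$
Each $p_j(1)$ lies in the range of $h'(x_j(1))^\top$, and $h'(x(1))^\top$ is injective. Hence $p(1)$ lies in the range of $h'(x(1))^\top$. So $p$ is an abnormal multiplier of $(x,u)$.

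Fix $v\in L^2$. The solutions $y_j$ of (7) along $(x_j,u_j)$ converge uniformly to the solution along $(x,u)$, again by Lemma 2.1 ii). The integral in (8) stays bounded by (H3). The coefficients $g_{xx}$ converge weakly in $L^1$. Therefore the form (8), divided by $r_j$, converges to $Q_p(v)$.

If $Q_p$ were negative definite on an $(n+1)$-dimensional subspace, then so would be (8) for large $j$. This is impossible, since (8) is nonnegative on a subspace of codimension at most $n$. By Lemma 5.2, $p$ is a Goh multiplier. This contradicts $\xi\notin\Gamma(w)$ and proves the claim.

*Step 2.* Let $z'$ and $k$ be as in the claim. Keep a minimizing control fixed and vary $z'$. Formula (6) gives
$$\limsup_{s\downarrow0}\frac{V_k(z'+se)-V_k(z')}s\le L\|e\|\qquad(e\in Z),$$
with $L$ independent of $k$ and $z'$.

Reduce $\delta$ so that $L\delta<1$, and let $O$ be the open ball of radius $\delta$ about $z$. Since $V_k(z)\le V(z)$, the function $V_k$ cannot reach the level $V(z)+1$ along a radius of $O$. Thus the estimate holds throughout $O$, and $V_k$ is $L$-Lipschitz on $O$ for all $k\ge k_0$.

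Fix $z'\in O$ and let $k\to\infty$. A subsequence of the pairs $(x_k,p_k)$ converges uniformly to a solution $(x,p)$ of (9). The controls converge uniformly to $u=U(t,x,p)$. As in Step 1, $h(x(1))=0$ and $p(1)\perp\ker h'(x(1))$. Also
$$V(z')\le J(z',u)\le\lim_kV_k(z')\le V(z').$$
So $V=\lim V_k$ is finite and Lipschitz on $O$. We have also proved the following.

$(\ast)$ *For each $z'\in O$ there are $(x,u)\in\Sigma_{z'}$ and $p\in M(x,u)$ with $\|x\|_\infty+\|p\|_\infty\le R$.*

*Step 3.* Let $z^*\in\partial_GV(z)$. Take $z_j$ and $z_j^*$ as in Theorem 2.2, and choose $(x_j,u_j)\in\Sigma_{z_j}$. Lemma 5.3 gives multipliers $p_j$ with $-z_j^*=(p_j(0),Y^\top p_j)$.

The $u_j$ are bounded in $L^2$ and the $p_j(0)$ are bounded, so $(x_j,p_j)$ is uniformly bounded. A subsequence converges uniformly to a solution $(x,p)$ of (9) satisfying the endpoint conditions. The corresponding pair $(x,u)$ is optimal because $V$ is continuous at $z$. Finally, $-z^*=(p(0),Y^\top p)$. ∎

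**Proof of Theorem 3.2.** The normal bundle
$$\Lambda:=\{(y,\eta):y\in T,\ \eta\perp\ker h'(y)\}$$
is a closed $n$-dimensional submanifold of $\mathbb R^{2n}$. Let $D\subset\Lambda\times L^1$ be the open set of $(\lambda,w)$ for which (9), with $(x(1),p(1))=\lambda$, has a solution on $[0,1]$. On $D$ define the smooth maps
$$E(\lambda,w):=x(0),\qquad S(\lambda,w):=\int_0^1f(t,x,U(t,x,p))\,dt.$$

Fix $w$. Cover the regular points of $E(\cdot,w)$ by countably many open sets $O_j$, on each of which it is a diffeomorphism onto its image. Let $\lambda_j$ be the inverse maps and put $\sigma_j(\xi):=S(\lambda_j(\xi),w)$.

As $\xi$ varies, $x(1)$ stays in $T$, while $p(1)$ is normal to $T$ and $f_u=B^\top p$. So (6) gives
$$\nabla\sigma_j(\xi)=-p(0),\tag{10}$$
where $p$ corresponds to $\lambda_j(\xi)$.

Let $\Delta(w)$ be the union of the set of critical values of $E(\cdot,w)$ and the countably many hypersurfaces
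$$\{\sigma_i=\sigma_j,\ \nabla\sigma_i\ne\nabla\sigma_j\}.$$
By Theorem 2.1, $\dim\Delta(w)\le n-1$.

Let $z=(\xi,w)$ be feasible with $\xi\notin\Gamma(w)\cup\Delta(w)$. Call $\lambda$ *optimal for* $z'=(\xi',w')$ if $E(\lambda,w')=\xi'$ and $S(\lambda,w')=V(z')$. By $(\ast)$ there is an optimal $\bar\lambda$ for $z$.

It is unique. Indeed, two optimal points are both regular, so they are $\lambda_i(\xi)$ and $\lambda_j(\xi)$ with $\sigma_i(\xi)=\sigma_j(\xi)$. Since $\xi\notin\Delta(w)$, the gradients agree as well. By (10) the two solutions of (9) have the same initial value, so they coincide.

By the implicit function theorem, for $z'$ near $z$ the equation $E(\lambda,w')=\xi'$ has exactly one solution $\lambda(z')$ in a fixed open neighbourhood of $\bar\lambda$, and $\lambda(\cdot)$ is smooth.

The optimal points supplied by $(\ast)$ tend to $\bar\lambda$ as $z'\to z$. This is because, by Lemma 2.1 ii) and continuity of $V$, every such sequence has a subsequence converging to an optimal point for $z$. So they equal $\lambda(z')$ for $z'$ near $z$. Hence
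$$V(z')=S(\lambda(z'),w')$$
is smooth near $z$.

By Lemma 5.3, every solution of $P(z')$ has a multiplier with $-\nabla V(z')=(p(0),Y^\top p)$. This fixes the initial value in (9). Thus the solution is unique, and it is the one given by $\lambda(z')$.

Suppose that this solution had an abnormal multiplier $\hat p$. Adding multiples of $\hat p$ to a multiplier would give $E(\lambda(z')+s(0,\hat p(1)),w')=\xi'$ for all $s$, contradicting the local uniqueness of $\lambda(z')$. So the solution is nonsingular. Its multiplier is unique, since the difference of two distinct multipliers is abnormal. Smooth dependence of $(x,u,p)$ on $z'$ follows from Lemma 2.1 i). ∎

### 5.3 Proofs of the results in Section 4

Let $p$ be an abnormal multiplier of $(x,u)$. For every smooth time dependent vector field $F$ we have, almost everywhere along $x$,
$$\frac d{dt}\langle p,F\rangle=\langle p,\partial_tF+[a,F]\rangle+\sum_ju_j\langle p,[B_j,F]\rangle+\sum_lw_l\langle p,[Y_l,F]\rangle.\tag{11}$$

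**Lemma 5.4** *If $w$ is irregular and $p$ is a Goh multiplier, then for all $t$, $i$ and $l$,*
$$\langle p,[Y_l,B_i]\rangle=0,\qquad\langle p,\partial_tB_i+[a,B_i]\rangle=0.\tag{12}$$

**Proof.** Take $F=B_i$ in (11). The left side vanishes by (3), and the terms containing $u$ vanish by (4). What remains is a relation (1), whose coefficients are the functions in (12).

Let $w$ be $q$-irregular. Since $u\in L^2$ and $w\in L^q$, both $x$ and $p$ belong to $W^{1,q}$. The coefficients are smooth functions of $(t,x,p)$, so they belong to $W^{1,q}$ too. Hence they vanish identically. ∎

**Proof of Theorem 4.1.** Let $\xi\in\Gamma(w)$, with corresponding $(x,u,p)$. Here $[Y_l,B_i]=\partial B_i/\partial x_l$. By (3) and (12), along $x$,
$$\langle p,B_i\rangle=0,\qquad(B_i')^\top p=0.$$
By (A), these identities imply $g_x^\top p=a_x^\top p=A^\top p$. Thus the adjoint equation no longer involves $x$ or $u$, and
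$$p(t)=(\Phi(t)^{-1})^\top p_0,\qquad p_0\ne0.$$
The second identity in (12) becomes $\langle p,\partial_tB_i-AB_i\rangle=0$. Also $\partial_t\tilde B_i=\Phi^{-1}(\partial_tB_i-AB_i)$. We conclude that
$$\langle p_0,\tilde B_i\rangle=0\quad\text{and}\quad\nabla_{(t,x)}\langle p_0,\tilde B_i\rangle=0\quad\text{at }(t,x(t)),\text{ for all }t\in[0,1].\tag{13}$$

Variation of constants gives
$$\xi+\int_0^1\Phi^{-1}(c+w)\,dt=\Phi(1)^{-1}x(1)-\int_0^1\tilde B(t,x(t))\big(u(t)+b(t,x(t))\big)\,dt.\tag{14}$$
The last integral lies in the linear span of the vectors $\tilde B_i(t,x(t))$, $t\in[0,1]$, $i\le m$. At most $n$ of these vectors form a basis of that span. So the integral equals $\sum_{j=1}^n\tilde B(t_j,x(t_j))v_j$ for some $t_j\in[0,1]$ and $v_j\in\mathbb R^m$.

The left side of (14) is therefore the value of $\Psi$ at the point $\big(x(1),(t_j,x(t_j),v_j)_j\big)$. By (13), $p_0$ is orthogonal to all partial derivatives of $\Psi$ in $t_j$, $x_j$ and $v_j$ at this point. For a vector $\tau$ tangent to $T$ at $x(1)$,
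$$\langle p_0,\Phi(1)^{-1}\tau\rangle=\langle p(1),\tau\rangle=0.$$
So the derivative of $\Psi$ at this point is not onto, and the left side of (14) belongs to $K$. ∎

**Proof of Theorem 4.3.** The columns of $Y$ are the fields $e_l$ and $x_re_l$, where $e_1,\dots,e_n$ is the standard basis. We have
$$[x_re_l,B_i]=x_r[e_l,B_i]-(B_i)_re_l.$$
For a Goh multiplier, Lemma 5.4 gives $p_l(B_i)_r=0$ for all $l,r,i$. Since $p$ vanishes nowhere, $B(t,x(t))=0$ for all $t$. So $x$ is the trajectory of the control $u=0$.

Hence $\Gamma(w)$ lies in the preimage of $T$ under the time one map of the uncontrolled equation. This map is a local diffeomorphism, so the preimage has dimension at most $n-d\le n-1$. Apply Theorem 3.2. ∎

**Proof of Theorem 4.4.** Suppose that $p$ is an abnormal multiplier of $(x,u)$. Let $\mathcal Z$ be the set of smooth fields $F$ with $\langle p(t),F(t,x(t))\rangle\equiv0$. It contains the $B_i$.

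For $F\in\mathcal Z$, (11) shows that $\sum_lw_l\langle p,\partial F/\partial x_l\rangle\in L^2$. Since $w$ is wild, $\partial F/\partial x_l\in\mathcal Z$ for all $l$. Applying this to both $F$ and $B_j$ gives $[B_j,F]=F'B_j-B_j'F\in\mathcal Z$. Then (11) gives $\partial_tF+[a,F]\in\mathcal Z$.

So $\mathcal F\subset\mathcal Z$, and the rank condition yields $p(1)=0$, a contradiction. In particular $\Gamma(w)=\emptyset$, and Theorem 3.2 applies. ∎

## 6 Appendix: Three Examples

All perturbations in this appendix are additive. The first example shows that the bound in (5) is attained.

**Example 6.1** Take $\dot x=u+w$, $f=|u|^2$ and $h(x)=x_1^2-1$. Then
$$V(\xi,w)=\Big(\Big|\xi_1+\int_0^1w_1\Big|-1\Big)^2.$$
For every $w$, this function of $\xi$ fails to be differentiable on a hyperplane.

The second example shows that irregular perturbations need not remove singular minimizers, even for a bracket generating system. It adapts the abnormal minimizers of Montgomery [23] and of Liu and Sussmann [21].

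**Example 6.2** Take $f=|u|^2$, $T=\{0\}$ and
$$\dot x_1=u_1+w_1,\qquad\dot x_2=u_2+w_2,\qquad\dot x_3=x_1^2u_2+w_3.$$
Let $w$ be the continuous irregular function with increasing singular components from Proposition 2.1. Let $L_0$ be the total variation of $w_1$. Choose $L>L_0$ and put
$$\xi:=\Big(0,\ -L-\int_0^1w_2,\ -\int_0^1w_3\Big).$$

**Claim:** *The unique solution of $P(\xi,w)$ is given by $\bar u=(-w_1,L)$. It has an abnormal multiplier but no multiplier.*

**Proof of the Claim.** The constraints read
$$x_1(0)=x_1(1)=0,\qquad\int u_2=L,\qquad\int x_1^2u_2=0,$$
and $\bar u$ satisfies them with $x_1\equiv0$. For any feasible $u$ put $\eta:=\|x_1\|_\infty$, $r:=\|\dot x_1\|_2$ and $s:=\|u_2-L\|_2$. Integration by parts gives
$$\int|u|^2-\int|\bar u|^2=r^2+s^2-2\int\dot x_1w_1\ge r^2+s^2-2L_0\eta.$$
If $\eta=0$, this is positive unless $u=\bar u$.

Suppose that $\eta>0$. The constraints give
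$$L\|x_1\|_2^2=\int x_1^2(L-u_2)\le\eta\|x_1\|_2\,s,\qquad\eta^2\le\int|x_1\dot x_1|\le\|x_1\|_2\,r.$$
Hence $L\eta\le rs$, and the difference of the costs is at least $2(L-L_0)\eta>0$.

The constant $p=(0,0,1)$ is an abnormal multiplier. A multiplier would satisfy $p_1=2\bar u_1=-2w_1$, which is not absolutely continuous. ∎

The last example, modelled on Kupka's construction [16], shows that both hypotheses of Theorem 4.1 are needed to make $\Gamma(w)$ small. It concerns $\Gamma(w)$ only, and we do not claim that (5) fails for it.

**Example 6.3** Let $I_j:=[1-\frac1{2j},1-\frac1{2j+1}]$. Let $\beta_j$ be a fixed smooth bump function, rescaled to have support in $I_j$ and integral $1$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then
$$\phi(t,s):=\sum_{j\ge1}2^{-j}\beta_j(t)\chi(j^3s)$$
is smooth and has bounded derivatives. Take $T=\{0\}$ and
$$\dot x_1=u+w_1,\qquad\dot x_2=\phi(t,x_1)+w_2.$$

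For any $\xi_1\in\mathbb R$ and any digits $\varepsilon_j\in\{0,1\}$, linear interpolation gives a Lipschitz path $x_1$ from $\xi_1$ to $0$ that equals $\varepsilon_jj^{-3}$ on $I_j$. Along this path $\phi_s=0$, so $p=(0,1)$ is a Goh multiplier. Also $\int\phi(t,x_1)\,dt=\sum\varepsilon_j2^{-j}$. Hence, for every $w\in L^2$,
$$\Gamma(w)\supset\mathbb R\times\Big([-1,0]-\int_0^1w_2\Big).$$
Thus irregularity without (A) does not make $\Gamma(w)$ small.

Now put $\Theta(t,s):=\int_t^1\phi(r,s)\,dr$. For $w=0$, the new variable $\tilde x_2:=x_2+\Theta(t,x_1)$ turns the system into
$$\dot x_1=u,\qquad\dot{\tilde x}_2=\Theta_s(t,x_1)u,$$
with the same target. The same paths have the Goh multiplier $(-\Theta_s,1)$. So $\Gamma(0)$ has interior points for this driftless system. By Theorem 4.1, every irregular additive perturbation of it, however small, has $\dim\Gamma(w)\le1$.
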